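\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\AlgS}{\texttt{Threshold-Ascent}}
\newcommand{\AlgB}{\texttt{Secant-Ascent}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Online Continuous Submodular Maximization:\\
Optimal Semi-Bandit Regret and $\tilde O(d\sqrt T)$ Bandit Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two algorithms for online maximization of smooth monotone DR-submodular functions that learn only from the points they play. The first, \AlgS, observes one stochastic gradient at the played point and has dimension-free $(1-1/e)$-regret $O(T^{3/5})$. \citet{zhang19} obtained $O(T^{4/5})$ with one gradient at a freely chosen point, and the best previous bound for the played point was $O(T^{2/3})$. We prove a matching lower bound, so the dimension-free minimax regret is $\Theta(T^{3/5})$. Without smoothness, it is $\Theta(T^{5/8})$. The second algorithm, \AlgB, observes only its reward. On a down-closed convex set in $\mathbb R^d$ it has $(1-1/e)$-regret $\tilde O(d\sqrt T)$, improving on $O(T^{8/9})$ \citep{zhang19} and $\tilde O(T^{3/4})$ \citep{wan23}.
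\end{abstract}

\section{Introduction}

Diminishing returns appear in many continuous decision problems, such as budget allocation, influence maximization and sensor energy management \citep{bian17}. They are modeled by \emph{continuous DR-submodular} functions. These are the continuously differentiable functions $F:\X\to\mathbb R_{\ge0}$ on a box $\X=\prod_{i=1}^d[0,b_i]$ for which $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$, with vectors compared coordinatewise.

In the online problem, an adversary fixes monotone DR-submodular functions $F_1,\dots,F_T$ in advance. In round $t$ the player picks a point $a_t$ from a known convex set $\K\subseteq\X$, earns $F_t(a_t)$, and receives some feedback about $F_t$. Since a factor $1-1/e+\epsilon$ is intractable even offline \citep{bian17}, performance is measured by the $(1-1/e)$-regret
\[
\Reg=\alpha\,\OPT-\sum_{t=1}^TF_t(a_t),\qquad
\alpha=1-1/e,\qquad \OPT=\max_{x\in\K}\sum_{t=1}^TF_t(x).
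\]
We distinguish three problems according to the feedback:
\begin{itemize}
\item \texttt{OCSM} (one-shot online): one stochastic gradient of $F_t$, at any point of $\K$;
\item \texttt{SCSM} (semi-bandit): one stochastic gradient of $F_t$, at the played point $a_t$;
\item \texttt{BCSM} (bandit): the reward $F_t(a_t)$ alone.
\end{itemize}

\citet{zhang19} proved regret bounds of $O(T^{4/5})$ for \texttt{OCSM} and $O(T^{8/9})$ for \texttt{BCSM}. The first was reduced to $O(\sqrt T)$ by \citet{zhang22}, who play a point $x$ and query the gradient at $zx$ for a random $z\in[0,1]$. Both one-shot algorithms rely on free queries at points of low value. When such points must be played to be observed, the best known bound is $O(T^{2/3})$ \citep{pa24,pa27}. For \texttt{BCSM}, the best known bounds are $\tilde O(T^{3/4})$ for smooth functions \citep{wan23} and $O(T^{4/5})$ for Lipschitz functions \citep{pa24,pa27}.

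We first determine the dimension-free regret of \texttt{SCSM}. Under the assumptions of \citet[Theorem~1]{zhang19}, but with the weaker semi-bandit feedback, \AlgS{} has regret $O(T^{3/5})$. In dimension polynomial in $T$ no algorithm does better, even with unlimited computation and exact knowledge of its rewards. Thus \texttt{SCSM} is strictly harder than \texttt{OCSM}, but easier than the usual $T^{2/3}$ cost of exploration suggests. We then turn to \texttt{BCSM}. Under the assumptions of \citet[Theorem~2]{zhang19}, \AlgB{} has regret $\tilde O(d\sqrt T)$.

Both algorithms aim at a factor slightly above $1-1/e$ and spend the surplus on exploration. For set functions, this way of paying for exploration appears in \citet{nt26} and \citet{qa26}, where a cardinality bound $k$ supplies the surplus $1/e-(1-1/k)^k$. We obtain a surplus on an arbitrary convex set containing the origin, at a price that does not depend on the dimension.

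Table~\ref{tab} compares the bounds. Appendix~\ref{app:related} discusses further related work and the tools that we borrow.

\begin{table}[h]
\centering\small
\caption{Previous and new $(1-1/e)$-regret bounds. The \texttt{SCSM} bounds are dimension-free. Factors of $d$ are omitted from the previous \texttt{BCSM} bounds.}\label{tab}
\begin{tabular}{llll}
\toprule
Setting & Reference & Smooth & Lipschitz\\
\midrule
\texttt{OCSM} & \citet{zhang19} & $O(T^{4/5})$ & --\\
 & \citet{zhang22,pa24} & $O(\sqrt T)$ & $O(\sqrt T)$\\
\midrule
\texttt{SCSM} & \citet{pa24,pa27} & $O(T^{2/3})$ & $O(T^{2/3})$\\
 & \AlgS{} (\textbf{Theorem~\ref{thm:semi}}) & $O(T^{3/5})$ & $O(T^{5/8})$\\
 & Lower bound (\textbf{Theorem~\ref{thm:lower}}) & $\Omega(T^{3/5})$ & $\Omega(T^{5/8})$\\
\midrule
\texttt{BCSM} & \citet{zhang19} & $O(T^{8/9})$ & --\\
 & \citet{pa24,pa27} & $O(T^{4/5})$ & $O(T^{4/5})$\\
 & \citet{wan23} & $\tilde O(T^{3/4})$ & --\\
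 & \AlgB{} (\textbf{Theorem~\ref{thm:bandit}}) & $\tilde O(d\sqrt T)$ & $\tilde O(d^{6/7}T^{4/7})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Notation}
We write $x\vee y$, $x\wedge y$ and $x\circ y$ for the coordinatewise maximum, minimum and product, and $x_+=x\vee0$. The norm is Euclidean, $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$, and $R=\max_{x\in\K}\|x\|>0$. The point $x^*\in\K$ attains $\OPT$. The symbol $\E_t$ denotes expectation given the first $t-1$ rounds.

\paragraph{Monotonicity and Directional Concavity}
A function is \emph{monotone} if $\nabla F\ge0$. A DR-submodular function is concave along nonnegative directions. If it is also monotone, then
\begin{equation}\label{eq:dr}
F(y)\le F(x\vee y)\le F(x)+\ip{\nabla F(x)}{(y-x)_+}\qquad(x,y\in\X).
\end{equation}

\paragraph{Smoothness and Regularity}
A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz on $\X$. To treat smooth and nonsmooth functions together, we call $F$ \emph{$(L,\varepsilon)$-regular} if
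\[
F(w)\ge F(0)+\ip{\nabla F(0)}{w}-\tfrac L2\|w\|^2-\varepsilon\qquad(w\in\X).
\]
An $L$-smooth function is $(L,0)$-regular. A monotone function with $\|\nabla F(0)\|\le L_1$ is $(L,L_1^2/(2L))$-regular for every $L>0$, because $F(w)\ge F(0)$ and $L_1\|w\|\le\frac L2\|w\|^2+\frac{L_1^2}{2L}$.

\section{Semi-Bandit Continuous DR-Submodular Maximization}

In this section we present \AlgS{} and show that its regret is optimal. We start with the inequality on which both of our algorithms rest.

\subsection{A Linearization with a Surplus}

Let $\Phi(z)=F(zx)$ and $\gamma_z=\nabla F(zx)$, so that $\Phi'(z)=\ip{\gamma_z}{x}$. Since $(zx)\wedge y\ge z(x\wedge y)$, inequality \eqref{eq:dr} gives
\begin{equation}\label{eq:radial}
F(y)\le\Phi(z)+\Phi'(z)+\ip{\gamma_z}{y-x}-z\ip{\gamma_z}{x\wedge y}.
\end{equation}
Dropping the last term and integrating against $e^{z-1}$ yields the inequality of \citet{zhang22}, which bounds $\alpha F(y)-F(x)$ by a linear function of $y-x$. If we play $zx$ with probability $p$ to estimate this linear function, the regret is of order $\sqrt{T/p}+pT$. This is the source of the rate $T^{2/3}$.

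We will use the dropped term, which measures the overlap of $x$ and $y$. The following definition records the properties that we need, in a form that also covers the bandit setting.

\begin{definition}
A \emph{profile} of $F$ at $x$ consists of a continuously differentiable $\Phi:[0,1]\to\mathbb R_{\ge0}$ and a continuous, coordinatewise nonincreasing map $z\mapsto\gamma_z\in\mathbb R^d$ such that, for all $z\in[0,1]$ and $y\in\X$,
\begin{gather}
\nabla F(x)\le\gamma_z\le\nabla F(0),\qquad \Delta(z):=\Phi'(z)-\ip{\gamma_z}{x}\ge0,\label{eq:P1}\\
F(y)\le\Phi(z)+\Phi'(z)+\ip{\gamma_z}{y-x}-\tfrac z2\ip{\gamma_z}{x\wedge y}-\tfrac z4\Delta(z).\label{eq:P2}
\end{gather}
\end{definition}

By \eqref{eq:radial}, the pair $\Phi(z)=F(zx)$, $\gamma_z=\nabla F(zx)$ is a profile with $\Delta=0$. We call it the \emph{radial profile}.

Fix $\mu\in(0,1/16]$. We perturb the weight $e^{z-1}$ by setting
\[
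W(z)=(1-\mu)e^{z-1}+\mu\,\frac{3z^2+4z+4}{11},\qquad \kappa(z)=\frac{z(2-3z)}{11}.
\]
Direct calculation shows that on $[0,1]$,
\begin{equation}\label{eq:W}
W'=W+\mu\kappa,\qquad \tfrac4{11}\le W,W'\le1,\qquad -\tfrac1{11}\le\kappa\le\tfrac1{33},\qquad \int_0^1\kappa=0.
\end{equation}
For $S\subseteq[d]$, let $\omega^S(z)$ be the vector with entries $W(z)$ on $S$ and $W'(z)$ off $S$. Given a profile, define
\begin{equation}\label{eq:gh}
g=\int_0^1\omega^S(z)\circ\gamma_z\,dz,\qquad h=\int_0^1\kappa(z)\gamma_z\,dz.
\end{equation}

\begin{lemma}[Proof in Appendix~\ref{app:key}]\label{lem:key}
Let $F$ be monotone, DR-submodular and $(L,\varepsilon)$-regular. For every profile of $F$ at $x$, every $S\subseteq[d]$ and every $y\in\X$,
\begin{equation}\label{eq:key}
\Bigl(\alpha+\frac\mu{240}\Bigr)F(y)\le\Phi(1)+\ip{g}{y-x}+\mu\sum_{i\notin S}h_ix_i+\sum_{i\in S}h_i(\mu y_i-x_i)_+.
\end{equation}
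Moreover, $h\ge0$, $\ip hx\le\Phi(1)/33$, and
\begin{equation}\label{eq:self}
\ip hw\le\frac{F(x)+\varepsilon}{1000}+\frac L8\|w\|^2\qquad\text{whenever }16w\in\X.
\end{equation}
\end{lemma}

\subsection{Semi-Bandit Algorithm}

We want a set $S$ that makes the last two sums in \eqref{eq:key} small. If $h$ were known, a natural choice would be $S=\{i:x_i\ge h_i/L\}$. The second sum is then at most $\mu^2LR^2/4$. The first is at most $\mu\|h\|^2/L$, and, ignoring the boundary of the box, \eqref{eq:self} bounds this by a small multiple of $\mu(F(x)+\varepsilon)$. For smooth functions, we can therefore explore with probability of order $\mu$ at a cost of order $\mu^2$ per round. The trade-off becomes $\sqrt{T/\mu}+\mu^2T$, which gives $T^{3/5}$.

However, $h$ changes adversarially and is seen only through rare noisy samples. We therefore replace $h/L$ by a threshold vector $u_t$, a clipped moving average of past samples. This vector need not be close to $h/L$ in any round. A potential argument shows that it still controls the two sums in total. The procedure is given in Algorithm~\ref{alg:semi}. It uses one projection onto $\K$ per exploration round.

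\begin{algorithm}[h]
\caption{\AlgS}\label{alg:semi}
\begin{algorithmic}[1]
\Require $\K$, $T$, $L$, $\mu$, exploration probability $p$, step sizes $\eta,\rho$
\State $x_1\gets0$, $u_1\gets0$
\For{$t=1,\dots,T$}
\State $S_t\gets\{i:x_{t,i}\ge u_{t,i}\}$. Toss a coin that shows heads with probability $p$
\If{heads} \Comment{Exploration}
\State Draw $z$ uniformly from $[0,1]$, play $a_t=zx_t$, and set $\hat\gamma\gets\tilde\nabla F_t(a_t)/p$
\State $\hat g_t\gets\omega^{S_t}(z)\circ\hat\gamma$, \ $\hat h_t\gets\kappa(z)\hat\gamma$
\Else \Comment{Exploitation}
\State Play $a_t=x_t$, and set $\hat g_t\gets0$, $\hat h_t\gets0$
\EndIf
\State $x_{t+1}\gets\Pi_\K(x_t+\eta\hat g_t)$, \ $u_{t+1}\gets\Pi_{\X/16}\bigl(u_t+\rho(\hat h_t-Lu_t)\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis uses three assumptions, each implied by those of \citet[Theorem~1]{zhang19}.

\begin{assump}\label{as:K}
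The set $\K\subseteq\X$ is convex and compact, and $0\in\K$.
\end{assump}

\begin{assump}\label{as:F}
Each $F_t:\X\to\mathbb R_{\ge0}$ is monotone and continuous DR-submodular.
\end{assump}

\begin{assump}\label{as:grad}
Given the past and the player's current random choices, the stochastic gradient $\tilde\nabla F_t(x)$ at any $x\in\K$ has mean $\nabla F_t(x)$ and expected squared norm at most $B^2$.
\end{assump}

\begin{theorem}[Proof in Appendix~\ref{app:semi}]\label{thm:semi}
Suppose that Assumptions~\ref{as:K}--\ref{as:grad} hold and that each $F_t$ is $(L,\varepsilon)$-regular. For $\mu\in(0,1/16]$, set $p=\mu/500$, $\eta=(R/B)\sqrt{p/T}$ and $\rho=(1/\eta+2L/\mu)^{-1}$. Then Algorithm~\ref{alg:semi} plays in $\K$, and
\begin{equation}\label{eq:semi}
\E[\Reg]\le45BR\sqrt{T/\mu}+LR^2(\mu^2T+\mu)+\mu\varepsilon T.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] If each $F_t$ is $L$-smooth, then $\mu=\frac1{16}\min\{1,(B/(LR\sqrt T))^{2/5}\}$ gives
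\[
\E[\Reg]=O\bigl((BR)^{4/5}(LR^2)^{1/5}\,T^{3/5}+BR\sqrt T\bigr).
\]
\item[(ii)] Under Assumptions~\ref{as:K}--\ref{as:grad} alone, $\mu=T^{-1/4}/16$ and $L=B/(R\sqrt\mu)$ give $\E[\Reg]=O(BR\,T^{5/8})$.
\end{enumerate}
The hidden constants are absolute.
\end{theorem}

\subsection{A Matching Lower Bound}

A lower bound on $(1-1/e)$-regret faces a special difficulty: a player who finds the optimum earns negative regret, and can recover all earlier losses. Our instance therefore has two parts. The large part hides its optimum for the entire game, so it offers essentially no negative regret. The small part causes positive regret until its optimum is located, and it reveals that location only at points of small total mass. One linear constraint ties the parts together, so that playing such a point forfeits a constant fraction of the large part.

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
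There are absolute constants $c>0$ and $T_0$ such that for every $T\ge T_0$ there is a polytope $\K\ni0$, with $d\le T^3$ and $R\le\sqrt2$, that has the following property. For every randomized algorithm that observes $\tilde\nabla F_t(a_t)$ and the exact reward $F_t(a_t)$, there are $1$-smooth, $2$-Lipschitz, monotone DR-submodular functions $F_t:\X\to[0,2]$, with unbiased stochastic gradients of norm at most $11$, for which
\[
\E[\Reg]\ge c\,T^{3/5}.
\]
If the bound on the smoothness constant is dropped, the same statement holds with $c\,T^{5/8}$.
\end{theorem}

\section{Bandit Continuous DR-Submodular Maximization}

In this section the player sees only its reward. The standard approach estimates the gradient of a smoothed function \citep{flaxman05}, which forces a trade-off between bias and variance. We avoid this trade-off with a profile that is built from function values and can be estimated without bias.

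\subsection{One-Point Secant Estimator}

Let $x\in\X$ have positive coordinates. We split each $x_i$ into two halves and keep each half independently with probability $r$. The resulting random point $X$ has coordinates $X_i=N_ix_i/2$, with independent $N_i\sim\mathrm{Bin}(2,r)$. Write $(X_{-i},s)$ for $X$ with its $i$-th coordinate replaced by $s$. To keep $r$ away from $0$ and $1$, we take $r=r(z)=(z+p)/(1+2p)$, where $p\in(0,1/2]$. Define
\begin{equation}\label{eq:secant}
\Phi(z)=(1+2p)\,\E F(X),\qquad
\gamma_{z,i}=\frac{\E[F(X_{-i},x_i)-F(X_{-i},x_i/2)]}{x_i/2}.
\end{equation}
These secants are wide, and they need not be close to any gradient on the segment from $0$ to $x$. Nevertheless, they satisfy the required inequalities with no error term.

\begin{lemma}[Proof in Appendix~\ref{app:secant}]\label{lem:secant}
If $F$ is monotone and DR-submodular, then \eqref{eq:secant} is a profile of $F$ at $x$, and $\Phi(1)\le(1+2p)F(x)$.
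\end{lemma}

A single value estimates all $d$ secants. Let
\[
\chi_i=\frac{2(1-r)}{r}\one\{N_i=2\}-\one\{N_i=1\}.
\]
Since $\Pr(N_i=2)=r^2$, $\Pr(N_i=1)=2r(1-r)$ and $r\ge p/(1+2p)$,
\begin{equation}\label{eq:chi}
\E[F(X)\chi_i]=r(1-r)\,x_i\gamma_{z,i},\qquad \E\chi_i^2\le4,\qquad|\chi_i|\le3/p.
\end{equation}

\subsection{Bandit Algorithm}

The estimate of $\gamma_{z,i}$ is large when $x_i$ is small. We therefore use mirror ascent with the logarithmic barrier, whose Bregman divergence is $D(v,w)=\sum_j\bigl(v_j/w_j-1-\log(v_j/w_j)\bigr)$.

The thresholds must be learned in the same geometry. The inequality $(\mu y_i-x_i)_+\le\mu^2y_i^2/(4x_i)$ bounds the last sum in \eqref{eq:key} by a linear function of $y\circ y$. We thus keep a second vector $s_t$, which competes with $y\circ y$, in the set
\[
\mathcal S=\Bigl\{s\in\mathbb R^d_{\ge0}:\sum_is_i\le2R^2\Bigr\}.
\]
This leads to Algorithm~\ref{alg:bandit}. Each update maximizes a separable concave function over $\K\times\mathcal S$.

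\begin{algorithm}[h]
\caption{\AlgB}\label{alg:bandit}
\begin{algorithmic}[1]
\Require $\K$, $T$, $\mu$, exploration probability $p$, step size $\eta$
\State $Z\gets2(1+2p)\log(1+1/p)$, \ $v_1=(x_1,s_1)\gets\argmax_{v\in\K\times\mathcal S}\sum_j\log v_j$
\For{$t=1,\dots,T$}
\State $S'_t\gets\{i:x_{t,i}^2\ge8\mu s_{t,i}\}$, \ $S_t\gets S'_t\cup\{i:16x_{t,i}>b_i\}$
\State Toss a coin that shows heads with probability $p$
\If{heads} \Comment{Exploration}
\State Draw $z\in[0,1]$ with density $1/\bigl(Zr(z)(1-r(z))\bigr)$
\State Draw independent $N_i\sim\mathrm{Bin}(2,r(z))$, and play $a_t$ with $a_{t,i}=N_ix_{t,i}/2$
\State $\hat\gamma_i\gets ZF_t(a_t)\chi_i/(p\,x_{t,i})$ for $i\in[d]$
\State $\hat g_t\gets\omega^{S_t}(z)\circ\hat\gamma$, \ $\hat q_{t,i}\gets\one\{i\in S'_t\}\,\mu^2\kappa(z)\hat\gamma_i/(4x_{t,i})$ for $i\in[d]$
\Else \Comment{Exploitation}
\State Play $a_t=x_t$, and set $\hat g_t\gets0$, $\hat q_t\gets0$
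\EndIf
\State $v_{t+1}=(x_{t+1},s_{t+1})\gets\argmax_{v\in\K\times\mathcal S}\bigl\{\eta\ip{(\hat g_t,\hat q_t)}{v}-D(v,v_t)\bigr\}$
\EndFor
\end{algorithmic}
\end{algorithm}

We need one more assumption, which is implied by those of \citet[Theorem~2]{zhang19}.

\begin{assump}\label{as:bandit}
The set $\K$ contains a point with positive coordinates and is down-closed, that is, $0\le x\le y\in\K$ implies $x\in\K$. Each $F_t$ is at most $M$ on $\K$.
\end{assump}

\begin{theorem}[Proof in Appendix~\ref{app:bandit}]\label{thm:bandit}
Suppose that Assumptions~\ref{as:K}, \ref{as:F} and \ref{as:bandit} hold and that $T\ge3$. Set $p=\mu/2000$ and $\eta=p^2/(8dZ^2M)$, and write $A=d^2M\log^3T$. Then Algorithm~\ref{alg:bandit} plays in $\K$, and:
\begin{enumerate}
\item[(i)] If each $F_t$ is $L$-smooth, then $\mu=\frac1{16}\min\bigl\{1,\bigl(\frac{A}{(M+LR^2)T}\bigr)^{1/4}\bigr\}$ gives
\[
\E[\Reg]=O\Bigl(d\sqrt{M(M+LR^2)\,T\log^3T}\Bigr).
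\]
\item[(ii)] If each $F_t$ is $L_1$-Lipschitz, then $\mu=\frac1{16}\min\bigl\{1,\bigl(\frac{A}{(M+L_1R)T}\bigr)^{2/7}\bigr\}$ gives
\[
\E[\Reg]=O\bigl(A^{3/7}(M+L_1R)^{4/7}\,T^{4/7}\bigr).
\]
\end{enumerate}
The hidden constants are absolute. In particular, they do not depend on the inradius of $\K$.
\end{theorem}

\section{Conclusion}

We used the overlap between the iterate and the comparator to pay for exploration. With gradients observed only at played points, this gives the exact dimension-free rates $\Theta(T^{3/5})$ for smooth functions and $\Theta(T^{5/8})$ for Lipschitz functions. Combined with an unbiased secant estimator, it gives bandit regret $\tilde O(d\sqrt T)$ for smooth functions. We do not claim that the bandit bound is tight. The polytope in Theorem~\ref{thm:lower} is not down-closed, and we leave open whether down-closed sets allow a better dimension-free semi-bandit rate.

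\appendix

\section{Further Related Work}\label{app:related}

\citet{chen18} showed that gradient ascent at the played point has regret $O(\sqrt T)$ for the smaller factor $1/2$. \citet{niazadeh21} improved the bandit bound of \citet{zhang19} to $\tilde O(T^{5/6})$, and \citet{wan23} obtained $\tilde O(T^{2/3})$ for multilinear functions. For set functions with bandit feedback, \citet{wz26} proved $\tilde O(T^{2/3})$ under a matroid constraint. Under a cardinality constraint $k$ on $n$ elements, \citet{nt26} proved $O(k\sqrt{nT\log(n/k)})$, and \citet{qa26} proved a bound that is polynomial in $n$ and $k$ and independent of $T$. These results concern finite action sets and do not cover general DR-submodular functions on convex sets.

Several of our tools come from earlier work. Lemma~\ref{lem:key} refines the non-oblivious inequality of \citet{zhang22}, whose discrete precursor is due to \citet{fw14}. Its use in a reduction to online linear optimization follows \citet{zhang22} and \citet{pa24}. The update of $u_t$ resembles the gradient averaging of \citet{mokhtari18}, though it serves a different purpose. Lemma~\ref{lem:omd} below is the standard log-barrier analysis \citep{foster16,wl18}, and barriers were brought to DR-submodular bandits by \citet{wan23}. Charging the second moment of an estimator to the reward is a standard device, used for submodular bandits by \citet{qa26}. Our lower bound combines the hidden-set method \citep{vondrak13,harshaw19,pa27} with the costly-information argument from partial monitoring \citep{cls06}.

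\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
We first prove the claims about $h$. The function $\kappa$ is positive on $(0,2/3)$ and negative on $(2/3,1)$, and its integrals over these intervals are $\pm4/297$. Since $\gamma_z$ is nonincreasing, \eqref{eq:P1} gives
\begin{equation}\label{eq:hbound}
0\le h\le\tfrac4{297}(\gamma_0-\gamma_1)\le\tfrac4{297}\bigl(\nabla F(0)-\nabla F(x)\bigr).
\end{equation}
Also $0\le\ip{\gamma_z}x\le\Phi'(z)$ and $\kappa\le1/33$, so $\ip hx\le(\Phi(1)-\Phi(0))/33\le\Phi(1)/33$.

For $w'\in\X$, regularity, $F(0)\ge0$ and \eqref{eq:dr} give
\[
\ip{\nabla F(0)}{w'}-\tfrac L2\|w'\|^2-\varepsilon\le F(w')\le F(x)+\ip{\nabla F(x)}{w'}.
\]
Taking $w'=16w$ and using \eqref{eq:hbound}, we obtain
\[
\ip hw\le\frac4{297}\Bigl(\frac{F(x)+\varepsilon}{16}+8L\|w\|^2\Bigr),
\]
which implies \eqref{eq:self}.

We now prove \eqref{eq:key}. Multiply \eqref{eq:P2} by $W'(z)$ and integrate over $[0,1]$. The coefficient of $F(y)$ is
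\[
W(1)-W(0)=\alpha+\mu\Bigl(\frac1e-\frac4{11}\Bigr)\ge\alpha+\frac\mu{240}.
\]
Since $W'=W+\mu\kappa$, $W(1)=1$ and $\Phi(0)\ge0$,
\[
\int_0^1W'(\Phi+\Phi')=\int_0^1(W\Phi)'+\mu\int_0^1\kappa\Phi'
\le\Phi(1)+\mu\ip hx+\mu\int_0^1\kappa\Delta.
\]
By \eqref{eq:W}, $\kappa(z)\le2z/11\le zW'(z)/2$. As $\Delta\ge0$, $\gamma_z\ge0$ and $\mu\le1/2$, this gives
\[
\mu\int_0^1\kappa\Delta\le\int_0^1\frac{zW'}4\Delta,\qquad
\int_0^1\frac{zW'}2\ip{\gamma_z}{x\wedge y}\ge\ip h{x\wedge y}.
\]
With $\bar g=\int_0^1W'(z)\gamma_z\,dz$, we conclude that
\[
\Bigl(\alpha+\frac\mu{240}\Bigr)F(y)\le\Phi(1)+\ip{\bar g}{y-x}+\mu\ip hx-\ip h{x\wedge y}.
\]
We have $\bar g_i=g_i+\mu h_i$ for $i\in S$, and $\bar g_i=g_i$ otherwise. The right side therefore equals
\[
\Phi(1)+\ip g{y-x}+\mu\sum_{i\notin S}h_ix_i+\sum_{i\in S}h_i\bigl(\mu y_i-(x_i\wedge y_i)\bigr).
\]
Finally, $h_i\ge0$ and $\mu y_i-(x_i\wedge y_i)\le(\mu y_i-x_i)_+$.
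\end{proof}

\section{Proof of Theorem~\ref{thm:semi}}\label{app:semi}

Let $g_t$ and $h_t$ be the vectors \eqref{eq:gh} for the set $S_t$ and the radial profile of $F_t$ at $x_t$. The set $S_t$ is determined before round $t$. Hence \eqref{eq:W} and Assumption~\ref{as:grad} give
\[
\E_t\hat g_t=g_t,\qquad\E_t\hat h_t=h_t,\qquad
\E_t\|\hat g_t\|^2\le\frac{B^2}p,\qquad\E_t\|\hat h_t\|^2\le\frac{B^2}{121p}.
\]
Define
\[
V=\E\sum_{t=1}^TF_t(x_t),\qquad
\mathrm{err}_t=\mu\ip{h_t}{u_t}+\ip{h_t}{(\mu x^*-u_t)_+}.
\]
The main step is to bound the total error caused by the thresholds.

\begin{lemma}\label{lem:threshold}
In the setting of Theorem~\ref{thm:semi},
\[
\E\sum_{t=1}^T\mathrm{err}_t\le pV+p\varepsilon T+BR\sqrt{T/p}+LR^2(\mu^2T/4+\mu).
\]
\end{lemma}

\begin{proof}
Consider the potential
\[
\Psi(u)=\tfrac12\|(\mu x^*-u)_+\|^2+\tfrac\mu2\|u\|^2,\qquad\nabla\Psi(u)=\mu u-(\mu x^*-u)_+.
\]
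It is $2$-smooth and is a sum of convex functions of single coordinates. The $i$-th of these is minimized at $\mu x_i^*/(1+\mu)\in[0,b_i/16]$, so projection onto $\X/16$ does not increase $\Psi$. Since $\ip{h_t}{u_t}\ge0$, we have $\E_t\|\hat h_t-Lu_t\|^2\le\E_t\|\hat h_t\|^2+L^2\|u_t\|^2$. Therefore
\begin{equation}\label{eq:drift}
\frac{\E_t\Psi(u_{t+1})-\Psi(u_t)}\rho\le\ip{\nabla\Psi(u_t)}{h_t-Lu_t}+\frac{\rho B^2}{121p}+\rho L^2\|u_t\|^2.
\end{equation}
We expand the inner product, apply \eqref{eq:self} with $w=u_t$, and use $a(b-a)_+\le b^2/4$ in each coordinate:
\begin{align*}
\ip{\nabla\Psi(u_t)}{h_t-Lu_t}
&=-\mathrm{err}_t+2\mu\ip{h_t}{u_t}-\mu L\|u_t\|^2+L\ip{u_t}{(\mu x^*-u_t)_+}\\
&\le-\mathrm{err}_t+p\bigl(F_t(x_t)+\varepsilon\bigr)-\tfrac34\mu L\|u_t\|^2+\tfrac14\mu^2LR^2.
\end{align*}
Since $\rho L\le\mu/2$, the term $-\frac34\mu L\|u_t\|^2$ absorbs the last term of \eqref{eq:drift}. Summing over $t$ and using $\Psi\ge0$ gives
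\[
\E\sum_t\mathrm{err}_t\le\frac{\Psi(0)}\rho+\frac{\rho TB^2}{121p}+pV+p\varepsilon T+\frac{\mu^2LR^2T}4.
\]
We have $\Psi(0)\le\mu^2R^2/2$ and $\rho\le\eta$. So the first two terms sum to at most
\[
\frac{\mu^2R^2}{2\eta}+\mu LR^2+\frac{\eta TB^2}{121p}\le BR\sqrt{T/p}+\mu LR^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
All plays are feasible, because $\K$ is convex and contains $0$. As in \citet{zinkevich03}, the projection step satisfies
\[
\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\eta\ip{\hat g_t}{x^*-x_t}+\eta^2\|\hat g_t\|^2.
\]
Summing and taking expectations,
\[
\E\sum_t\ip{g_t}{x^*-x_t}\le\frac{R^2}{2\eta}+\frac{\eta TB^2}{2p}=BR\sqrt{T/p}.
\]
Apply \eqref{eq:key} in round $t$ with $y=x^*$. By the definition of $S_t$ and $h_t\ge0$, its last two sums add up to at most $\mathrm{err}_t$. Let $U$ be the right side of \eqref{eq:semi}. Lemma~\ref{lem:threshold} and $2\sqrt{500}<45$ give
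\[
(\alpha+\mu/240)\OPT\le(1+p)V+U.
\]
Multiply by $1-2p=1-\mu/250$. We have $(1-2p)(1+p)\le1-p$ and, because $\alpha+\mu/240\le1$,
\begin{equation}\label{eq:pay}
(1-\mu/250)(\alpha+\mu/240)\ge\alpha.
\end{equation}
Hence $\alpha\OPT\le(1-p)V+U$. Rewards are nonnegative, so $\E\sum_tF_t(a_t)\ge(1-p)V$. This proves \eqref{eq:semi}.

For the two special cases, note that $\|\nabla F_t(0)\|\le B$ by Jensen's inequality. In (i) we have $\varepsilon=0$, and both $BR\sqrt{T/\mu}$ and $\mu^2LR^2T$ are within the claimed bound. If $\mu T\ge1$, the remaining term $\mu LR^2$ is at most $\mu^2LR^2T$. If $\mu T<1$, we use instead that $F_t(x^*)-F_t(a_t)\le F_t(x^*)-F_t(0)\le BR$, so that $\Reg\le BRT\le BR\sqrt{T/\mu}$.

In (ii), each $F_t$ is $(L,\varepsilon)$-regular with $\varepsilon=B^2/(2L)=BR\sqrt\mu/2$. The right side of \eqref{eq:semi} is then $O(BR(\sqrt{T/\mu}+\mu^{3/2}T))=O(BRT^{5/8})$.
\end{proof}

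\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation introduced in this appendix is local to it, and $T$ is assumed to be large.

\subsection{Construction}

Let $\ell=100$, $m=T^2$ and $C_0=20\ell^3\cdot200^3$. We choose
\[
k=\lceil(C_0T)^{1/5}\rceil,\quad v=1/k
\qquad\text{or}\qquad
k=\lceil(C_0T)^{1/4}\rceil,\quad v=1/\sqrt k,
\]
for the first and second claim respectively. Put $\delta=200v/k$ and $n=1/(\ell^3\delta^2)$. In both cases $v^2k\le1$ and $k^3/v^2\ge C_0T$. The latter is equivalent to
\begin{equation}\label{eq:budget}
vn\ge20\delta T.
\end{equation}
We will prove that $\E[\Reg]\ge vT/(2k)$. This is $\Theta(T^{3/5})$ in the first case and $\Theta(T^{5/8})$ in the second.

\paragraph{The constraint set}
For $N\in\{k,\ell\}$, let $\mathcal B_N=[0,m^{-1/2}]^{m\times N}$. Let $\mathcal P_N\subseteq\mathcal B_N$ consist of the matrices whose row sums are all at most $m^{-1/2}$. For $x\in\mathcal B_N$ and $I\in[N]^m$, define the total mass and the hidden mass by
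\[
|x|=m^{-1/2}\sum_{j,i}x_{ji},\qquad s_I(x)=m^{-1/2}\sum_jx_{j,I_j}\in[0,1].
\]
On $\mathcal P_N$ we have $|x|\le1$ and $\|x\|\le1$. If $x\in\mathcal P_N$ is fixed and $I$ is uniform, then $s_I(x)$ is an average of $m$ independent variables in $[0,1]$ with means at most $1/N$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\Pr\bigl(s_I(x)>2/N\bigr)\le e^{-2m/N^2}.
\end{equation}
We take
\[
\X=\mathcal B_k\times\mathcal B_\ell,\qquad
\K=\{(x,u)\in\mathcal P_k\times\mathcal P_\ell:|x|\le|u|\}.
\]
Then $0\in\K$, $R\le\sqrt2$ and $d=m(k+\ell)\le T^3$.

\paragraph{The functions}
We replace parts of $e^{-s}$ by tangent lines:
\[
\theta_N(s)=\begin{cases}e^{-s},&0\le s\le\frac2N,\\ e^{-2/N}(1+\frac2N-s),&\frac2N\le s\le1,\end{cases}
\qquad
\psi(s)=\begin{cases}e^{-1/2}(\frac32-s),&0\le s\le\frac12,\\ e^{-s},&s\ge\frac12.\end{cases}
\]
The functions $\theta_N$, $\psi$ and $e^{-s}$ take values in $[0,1]$. They are nonincreasing, convex and $1$-Lipschitz, and their derivatives are $1$-Lipschitz. For $I\in[k]^m$ and $J\in[\ell]^m$, let
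\[
G_I(x)=1-\theta_k(s_I(x))\,e^{-(|x|-s_I(x))},\qquad
H_J(u)=\psi(0)-\theta_\ell(s_J(u))\,\psi(|u|-s_J(u)).
\]
Both take values in $[0,1]$.

The linear forms $s_I(x)$ and $|x|-s_I(x)$ have nonnegative coefficients and disjoint supports. So each partial derivative of $G_I$ is $m^{-1/2}$ times a product of two nonincreasing, $1$-Lipschitz, $[0,1]$-valued functions, one of each form. It follows that $G_I$ is monotone and DR-submodular, and that $\|\nabla G_I\|\le\sqrt k$. Each of its $mk$ partial derivatives changes by at most $m^{-1}\|x-x'\|_1\le\sqrt{k/m}\,\|x-x'\|$ between $x$ and $x'$, so $G_I$ is $k$-smooth. The same statements hold for $H_J$, with $\ell$ in place of $k$.

The following identities hold for both values and gradients:
\begin{align}
G_I(x)&=1-e^{-|x|}&&\text{if }s_I(x)\le2/k,\label{eq:blindG}\\
H_J(u)&=\psi(0)-e^{-|u|}&&\text{if }s_J(u)\le2/\ell\text{ and }|u|\ge3/4.\label{eq:blindH}
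\end{align}

Before the game, draw $I$ and $J$ uniformly, and draw $c_1,\dots,c_T$ uniformly from $[0,\delta/200]$, all independently. Set
\[
F_t(x,u)=vG_I(x)+\delta H_J(u)+c_t.
\]
For large $T$, these functions are $2$-Lipschitz and take values in $[0,2]$. They are $\max\{vk,\delta\ell\}$-smooth, and this constant equals $1$ in the first case.

The stochastic gradient at $(x,u)$ is $(v\nabla G_I(x),\,m^{-1/2}\xi)$. Here $\xi\in\{\pm1\}^{m\times\ell}$ has independent entries, with
\[
\E\xi=\delta\sqrt m\,\nabla H_J(u)\in[0,\delta]^{m\times\ell}.
\]
It is unbiased, and its squared norm is at most $v^2k+\ell\le101$.

It suffices to bound the regret on average over $(I,J,c_1,\dots,c_T)$, since some fixed choice then attains the bound.

\subsection{The Hidden Coordinates Are Not Found}

Write $a_t=(x_t,u_t)$, and call round $t$ a \emph{probe} if $|u_t|<3/4$. Consider the events
\begin{align*}
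\mathcal E_1&=\{s_I(x_t)>2/k\text{ for some }t\},\\
\mathcal E_2&=\{\text{there are at most $n$ probes, and }s_J(u_t)>2/\ell\text{ for some }t\}.
\end{align*}

\begin{lemma}\label{lem:hidden}
Uniformly over all algorithms, $\Pr(\mathcal E_1\cup\mathcal E_2)=o(1/T)$.
\end{lemma}

\begin{proof}
We may fix the algorithm's random seed. Consider a modified run in which $G_I(x)$ is replaced by $1-e^{-|x|}$ in all observations. Its plays are independent of $I$. Couple it with the true run by sharing all other randomness. By \eqref{eq:blindG}, the runs make the same plays up to and including the first round with $s_I(x_t)>2/k$. Hence \eqref{eq:hoeffding} gives $\Pr(\mathcal E_1)\le Te^{-2m/k^2}=o(1/T)$.

For $\mathcal E_2$, fix $I$. The observation in round $t$ is then determined by the play and the pair $(\xi_t,\ \delta H_J(u_t)+c_t)$. We define two modified runs, with joint laws $\mathsf P$ and $\mathsf Q$ for $J$ and the sequence of pairs.
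\begin{itemize}
\item In rounds that are not probes, both runs generate the pair as if $H_J(u)$ were $\psi(0)-e^{-|u|}$.
\item In probes, $\mathsf Q$ draws the pair uniformly from $\{\pm1\}^{m\times\ell}\times[0,2\delta]$.
\item In the first $\lfloor n\rfloor$ probes, $\mathsf P$ uses the true law of the pair. In later probes it uses the uniform law.
\end{itemize}
Let $\mathcal A$ be the event that $s_J(u_t)>2/\ell$ for some $t$. By \eqref{eq:blindH}, the true run can be coupled with $\mathsf P$ so that the observations agree before the first such round, as long as at most $n$ probes have occurred. Thus $\Pr(\mathcal E_2)\le\mathsf P(\mathcal A)$. Under $\mathsf Q$ the plays are independent of $J$, so $\mathsf Q(\mathcal A)\le Te^{-2m/\ell^2}$.

The likelihood ratio $\Lambda=d\mathsf P/d\mathsf Q$ has one factor for each of the first $\lfloor n\rfloor$ probes. Given $J$ and the past, each factor has second moment under $\mathsf Q$ at most
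\[
\beta=400(1+\delta^2)^{m\ell}.
\]
Indeed, each sign contributes at most $1+\delta^2$. The scalar is uniform on a subinterval of $[0,2\delta]$ of length $\delta/200$, so it contributes $400$.

Let $\Lambda_t$ be the product of the factors up to round $t$, and let $n_t\le\min\{n,T\}$ be their number. Whether round $t$ contributes a factor is determined by the past. So $\Lambda_t^2\beta^{-n_t}$ is a $\mathsf Q$-supermartingale, and
\[
\E_{\mathsf Q}\Lambda^2\le\beta^{\min\{n,T\}}\le400^Te^{nm\ell\delta^2}=400^Te^{m/\ell^2}.
\]
By the Cauchy--Schwarz inequality and $m=T^2$,
\[
\mathsf P(\mathcal A)^2\le\mathsf Q(\mathcal A)\,\E_{\mathsf Q}\Lambda^2\le T\,400^Te^{-m/\ell^2}=o(T^{-2}).\qedhere
\]
\end{proof}

\subsection{The Regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a^*$ have the value $m^{-1/2}$ on the coordinates selected by $I$ and $J$, and $0$ elsewhere. Both of its parts have mass $1$, so $a^*\in\K$. Since $\theta_N(1)\le2/N$,
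\[
F_t(a^*)\ge v(1-2/k)+0.98\,\psi(0)\,\delta+c_t.
\]
We use the numerical bounds
\[
0.98\,\alpha\psi(0)>0.563,\qquad\psi(0)-1/e<0.542,\qquad e^{-3/4}-1/e>0.1.
\]
Suppose that neither $\mathcal E_1$ nor $\mathcal E_2$ occurs. By \eqref{eq:blindG} and the constraint $|x_t|\le|u_t|$, we have $G_I(x_t)\le1-e^{-|u_t|}$. As $2v/k=\delta/100$ and $c_t\le\delta/200$,
\[
r_t:=\alpha F_t(a^*)-F_t(a_t)\ge v\bigl(e^{-|u_t|}-1/e\bigr)+\delta\bigl(0.548-H_J(u_t)\bigr).
\]
In particular, $r_t\ge-\delta$ in every round, and $r_t\ge v/10-\delta$ in every probe.

If there are more than $n$ probes, then \eqref{eq:budget} gives $\sum_tr_t\ge vn/10-\delta T\ge\delta T$.

Otherwise $s_J(u_t)\le2/\ell$ for all $t$. In a round that is not a probe, \eqref{eq:blindH} gives $H_J(u_t)<0.542$, so $r_t\ge\delta/200$. In a probe, $r_t\ge v/10-\delta\ge\delta/200$ for large $T$.

In both cases $\Reg\ge\sum_tr_t\ge\delta T/200=vT/k$. Since $\Reg\ge-2T$ always, Lemma~\ref{lem:hidden} yields $\E[\Reg]\ge vT/(2k)$ for large $T$.
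\end{proof}

\section{Proof of Lemma~\ref{lem:secant}}\label{app:secant}

\begin{proof}
Let $\phi(r)=\E F(X)$. Both $\phi$ and the secants are polynomials in $r$. With $r=r(z)$, we have
\begin{equation}\label{eq:reparam}
\Phi(z)\ge\phi(r)\ge0,\qquad\Phi'(z)=\phi'(r),\qquad r\ge z/2.
\end{equation}
Since $X\le x$, also $\Phi(1)\le(1+2p)F(x)$.

We can write $\gamma_{z,i}=\E\,\partial_iF(X_{-i},Y)$, where $Y$ is independent of $X$ and uniform on $[x_i/2,x_i]$. The point $(X_{-i},Y)$ lies between $0$ and $x$, and it can be coupled to increase with $r$. By DR-submodularity, $\gamma_z$ is nonincreasing and lies between $\nabla F(x)$ and $\nabla F(0)$.

Now fix $z$ and write $\gamma=\gamma_z$. For $s\in[0,b_i]$, define
\[
f_i(s)=\E[F(X_{-i},s)-F(X_{-i},0)],\qquad\tilde f_i(s)=f_i(s)-\gamma_is.
\]
Both functions are concave and vanish at $0$, and $f_i$ is nondecreasing. By the definition of $\gamma_i$, the values $\tilde f_i(x_i/2)$ and $\tilde f_i(x_i)$ are equal. Call their common value $\beta_i$. Concavity gives $\tilde f_i\le\beta_i$ outside $(x_i/2,x_i)$, and in particular $\beta_i\ge0$.

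We have $\E f_i(X_i)=r\gamma_ix_i+(1-(1-r)^2)\beta_i$. By the product rule, $\phi'(r)$ is the sum over $i$ of the derivatives obtained by varying only the law of $X_i$, with $f_i$ held fixed. Hence
\[
\phi'(r)=\ip\gamma x+2(1-r)\sum_i\beta_i,\qquad\text{so}\qquad\Delta(z)=2(1-r)\sum_i\beta_i\ge0.
\]
This proves \eqref{eq:P1}.

For \eqref{eq:P2}, raise the coordinates of $X$ to those of $X\vee y$ one at a time. Monotonicity, diminishing returns and independence give
\begin{equation}\label{eq:marginals}
F(y)\le\E F(X\vee y)\le\phi(r)+\sum_im_i,\qquad m_i=\E[f_i(X_i\vee y_i)-f_i(X_i)].
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
m_i\le\gamma_i\bigl(y_i-r(x_i\wedge y_i)\bigr)+(1-r)(2-r)\beta_i.
\end{equation}
To prove it, we drop the index $i$ and write
\[
m=\gamma\bigl(y-\E[X\wedge y]\bigr)+\E\bigl[(\tilde f(y)-\tilde f(X))\one\{X<y\}\bigr].
\]

\emph{Case 1: $y\notin(x/2,x)$.} Here $\tilde f(y)\le\beta$, so the last expectation is at most $\Pr(X=0)\beta=(1-r)^2\beta$. Also $X\wedge y\ge(X/x)(x\wedge y)$, so $\E[X\wedge y]\ge r(x\wedge y)$. This gives \eqref{eq:claim}.

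\emph{Case 2: $y\in(x/2,x)$.} Put $\tau=\tilde f(y)-\beta$. Concavity and $\tilde f(0)=0$ give $\tilde f(y)\le(2y/x)\beta$, so $\tau\le\beta$. The inequality $f(y)\le f(x)$ gives $\tau\le\gamma(x-y)$. Since $1-r^2=(1-r)+r(1-r)$, the last expectation equals
\[
(1-r)^2\beta+(1-r^2)\tau\le(1-r)(2-r)\beta+r(1-r)\gamma(x-y).
\]
On the other hand,
\[
\E[X\wedge y]=r(1-r)x+r^2y=ry+r(1-r)(x-y).
\]
The two terms in $x-y$ cancel, and \eqref{eq:claim} follows.

Finally, $\sum_i(1-r)(2-r)\beta_i=(1-r/2)\Delta(z)$. Substituting \eqref{eq:claim} into \eqref{eq:marginals} and using $\Delta(z)=\phi'(r)-\ip\gamma x$, we get
\[
F(y)\le\phi(r)+\phi'(r)+\ip\gamma{y-x}-r\ip\gamma{x\wedge y}-\tfrac r2\Delta(z).
\]
Together with \eqref{eq:reparam}, this proves \eqref{eq:P2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

We first recall the guarantee of log-barrier mirror ascent, with its short proof. Write $\ell_t=(\hat g_t,\hat q_t)$. The iterates have positive coordinates, because $\K\times\mathcal S$ is compact and contains a point with positive coordinates.

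\begin{lemma}\label{lem:omd}
If $\eta|v_{t,j}\ell_{t,j}|\le1/2$ for all $t$ and $j$, then every $v\in\K\times\mathcal S$ with $v\ge v_1/T$ satisfies
\[
\sum_t\ip{\ell_t}{v-v_t}\le\frac{2d\log T}\eta+\eta\sum_t\|v_t\circ\ell_t\|^2.
\]
\end{lemma}

\begin{proof}
First-order optimality of $v_{t+1}$ gives
\[
\eta\ip{\ell_t}{v-v_t}\le D(v,v_t)-D(v,v_{t+1})+\bigl[\eta\ip{\ell_t}{v_{t+1}-v_t}-D(v_{t+1},v_t)\bigr].
\]
Put $c=\eta v_{t,j}\ell_{t,j}$ and $\lambda=v_{t+1,j}/v_{t,j}$. Coordinate $j$ contributes $(c-1)(\lambda-1)+\log\lambda$ to the bracket. The maximum over $\lambda>0$ is $-c-\log(1-c)$, which is at most $c^2$ for $|c|\le1/2$. Optimality of $v_1$ gives $\sum_j(v_j/v_{1,j}-1)\le0$, so $D(v,v_1)\le2d\log T$. Summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
All plays are feasible, because $0\le a_t\le x_t$ and $\K$ is down-closed. The density of $z$ integrates to one by the definition of $Z$. We first prove a bound for $(L,\varepsilon)$-regular functions and any $\mu\in(0,1/16]$.

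Let $g_t$ and $h_t$ be the vectors \eqref{eq:gh} for the set $S_t$ and the profile \eqref{eq:secant} of $F_t$ at $x_t$. Define
\[
q_{t,i}=\one\{i\in S'_t\}\frac{\mu^2h_{t,i}}{4x_{t,i}}\ge0,\qquad
y=\Bigl(1-\frac1T\Bigr)x^*+\frac{x_1}T,\qquad s_i^*=y_i^2+\frac{R^2}d.
\]
Since $s_{1,i}=2R^2/d$, the point $v^*=(y,s^*)$ lies in $\K\times\mathcal S$ and satisfies $v^*\ge v_1/T$. Monotonicity and concavity along $x^*$ give $F_t(y)\ge(1-1/T)F_t(x^*)$, so $\sum_tF_t(y)\ge\OPT-M$.

\emph{Linearization.}
We bound the last two sums in \eqref{eq:key}. Let $w$ equal $x_t$ off $S_t$ and $0$ on $S_t$. Then $16w\in\X$ and $\|w\|^2\le8\mu\sum_is_{t,i}\le16\mu R^2$. By \eqref{eq:self},
\[
\mu\sum_{i\notin S_t}h_{t,i}x_{t,i}\le2p\bigl(F_t(x_t)+\varepsilon\bigr)+2\mu^2LR^2.
\]
For $i\in S_t\setminus S'_t$ we have $x_{t,i}>b_i/16\ge\mu y_i$. For $i\in S'_t$ we use $(\mu y_i-x_{t,i})_+\le\mu^2y_i^2/(4x_{t,i})$. Hence
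\[
\sum_{i\in S_t}h_{t,i}(\mu y_i-x_{t,i})_+\le\ip{q_t}{s^*}=\ip{q_t}{s^*-s_t}+\ip{q_t}{s_t}.
\]
By the definition of $S'_t$ and Lemmas~\ref{lem:key} and~\ref{lem:secant},
\[
\ip{q_t}{s_t}\le\frac\mu{32}\ip{h_t}{x_t}\le\frac{\mu(1+2p)}{1056}F_t(x_t)\le2pF_t(x_t).
\]
Together with $\Phi(1)\le(1+2p)F_t(x_t)$, these bounds turn \eqref{eq:key} into
\begin{equation}\label{eq:lifted}
\Bigl(\alpha+\frac\mu{240}\Bigr)F_t(y)\le(1+6p)F_t(x_t)+\ip{(g_t,q_t)}{v^*-v_t}+2\mu^2LR^2+\mu\varepsilon.
\end{equation}

\emph{Estimation.}
Set $\hat\gamma=0$ in exploitation rounds. By \eqref{eq:chi} and the choice of density, $\E_t[f(z)\hat\gamma_i]=\int_0^1f(z)\gamma_{z,i}\,dz$ for every continuous $f$. Thus $\E_t\ell_t=(g_t,q_t)$.

By \eqref{eq:W} and the definition of $S'_t$, both $|x_{t,i}\hat g_{t,i}|$ and $|s_{t,i}\hat q_{t,i}|$ are at most $|x_{t,i}\hat\gamma_i|$. Using \eqref{eq:chi} and $0\le F_t(a_t)\le F_t(x_t)\le M$, we obtain
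\[
\eta|x_{t,i}\hat\gamma_i|\le\frac{3\eta ZM}{p^2}=\frac3{8dZ}\le\frac12,\qquad
\eta\,\E_t\|v_t\circ\ell_t\|^2\le\eta\cdot2d\cdot\frac{4Z^2MF_t(x_t)}p=pF_t(x_t).
\]
With $V=\E\sum_tF_t(x_t)$, Lemma~\ref{lem:omd} now gives
\[
\E\sum_t\ip{(g_t,q_t)}{v^*-v_t}\le\frac{2d\log T}\eta+pV.
\]

\emph{Regret.}
Summing \eqref{eq:lifted} over $t$ yields $(\alpha+\mu/240)\OPT\le(1+7p)V+U$, where
\[
U=M+\frac{16d^2Z^2M\log T}{p^2}+2\mu^2LR^2T+\mu\varepsilon T.
\]
Multiply by $1-8p=1-\mu/250$, and use \eqref{eq:pay} and $(1-8p)(1+7p)\le1-p$. The expected reward is at least $(1-p)V$, so $\E[\Reg]\le U$. If $16\mu\ge T^{-1/2}$, then $Z=O(\log T)$, and therefore
\begin{equation}\label{eq:banditgeneral}
\E[\Reg]=O\bigl(A/\mu^2+\mu^2LR^2T+\mu\varepsilon T\bigr).
\end{equation}

It remains to substitute the parameters. Let $Q=\sqrt{A(M+LR^2)T}$ in case (i), and $Q=A^{3/7}((M+L_1R)T)^{4/7}$ in case (ii). We must show that $\E[\Reg]=O(Q)$. This is immediate if $Q\ge MT$. Otherwise $A<MT$, so the minimum that defines $\mu$ is attained by its second term, and $A/(16\mu)^2=Q<MT$. Since $A\ge M$, this implies $16\mu\ge T^{-1/2}$. Hence \eqref{eq:banditgeneral} applies, and its first term is $O(Q)$.

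In case (i), $\varepsilon=0$ and $\mu^2LR^2T\le Q$. In case (ii), each $F_t$ is $(L,\varepsilon)$-regular with $L=L_1/(R\sqrt\mu)$ and $\varepsilon=L_1R\sqrt\mu/2$. The last two terms of \eqref{eq:banditgeneral} are then $O(\mu^{3/2}L_1RT)=O(Q)$.
\end{proof}

\end{document}
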